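# Adaptive Data Analysis with Polylogarithmically Many Samples for Product and Gaussian Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples are needed to answer $k$ adaptively chosen statistical queries when the data distribution has structure. Without assumptions, order $\sqrt{\min(k,d)}$ samples are necessary in dimension $d$. We prove that $\mathrm{polylog}(kd/\varepsilon)/\varepsilon^2$ samples give accuracy $\varepsilon$ for an unknown product distribution on $\{0,1\}^d$. The queries may be arbitrary bounded functions, and the analyst may know the distribution. For a Gaussian with unknown mean, the bound does not depend on the dimension. The guarantee tolerates model mismatch: over all distributions on $\{0,1\}^d$ with total correlation at most $\tau\le d$, the sample complexity at constant accuracy and confidence is $\sqrt{\min(k,1+\tau)}$ up to logarithmic factors. Polylogarithmic bounds also hold for Bayesian networks and rapidly mixing Markov random fields without rare local configurations. In contrast, Markov chains with rare states and Gaussians with unknown covariance need polynomially many samples. The results concern sample complexity, and we do not claim an efficient implementation.

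## 1 Introduction

Adaptive data analysis asks how one dataset can support a long sequence of analyses, each chosen after seeing the earlier results. In the standard model [4], a mechanism holds $n$ independent records from an unknown distribution $P$ on a space $\mathcal X$. An analyst submits queries $q_1,\dots,q_k:\mathcal X\to[-1,1]$ one at a time. The mechanism must return answers $a_t$ with

$$\max_{t\le k}|a_t-Pq_t|\le\varepsilon,\qquad\text{where } Pq:=\mathbb E_{x\sim P}\,q(x). \tag{1}$$

If the queries are fixed in advance, $O(\varepsilon^{-2}\log k)$ records suffice. If they are adaptive and $\mathcal X=\{0,1\}^d$, order $\sqrt{\min(k,d)}$ records are necessary even for constant $\varepsilon$ [13, 22].

The distribution behind this lower bound gives every individual a long secret key, so the coordinates of a record are almost completely dependent. The bound therefore says nothing about the simplest statistical models, such as independent attributes or a Gaussian with unknown mean.

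The standard methods nevertheless remain expensive on these models. Estimating the $d$ marginals of a product distribution with differential privacy takes order $\sqrt d$ records [7]. A mechanism that evaluates queries only on its own sample fails after $O(n^2)$ queries, even on a uniform distribution [13, 22]. This leads to the question we answer: is the polynomial cost of adaptivity already present for product and Gaussian data, and if not, how much dependence does it take?

### 1.1 Related works

Dwork et al. [4] showed that differential privacy prevents adaptive overfitting. Bassily et al. [1] sharpened the connection and obtained sample sizes $\tilde O(\sqrt k/\varepsilon^2)$ and $\tilde O(\sqrt d\log k/\varepsilon^3)$. The lower bounds of Hardt and Ullman [13] and Steinke and Ullman [22] show that both square roots are needed in general. Later work studies the dependence on accuracy [11, 16], and asks whether hardness persists when the analyst does not know $P$ [9, 19]. We keep the fully informed analyst and restrict the distribution instead.

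Other work restricts the queries. Russo and Zou [21] and Wang, Lei and Fienberg [23] consider jointly Gaussian statistics, where noise addition gives squared error of order $\sqrt k/n$. Nikolov and Tang [18] give bounds in terms of a factorization norm of the query matrix. We assume only that the queries are bounded.

The closest works are private multiplicative weights, due to Hardt and Rothblum [12], and Huh's mechanism for distributions that are dense relative to a known reference [15]. Both need a reference distribution close to $P$. For an unknown product distribution, a fixed reference can be at relative entropy of order $d$, and one learned from $m$ records is at relative entropy of order $d/m$. Learning followed by private multiplicative weights thus still costs about $d^{1/3}$ samples at constant accuracy. To our knowledge, no bound below a power of $\min(k,d)$ was known for arbitrary queries on product or Gaussian data.

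Our mechanism also applies multiplicative updates to learned references, and these references are far from $P$. The difference is in how updates are counted. We bound their number by a small fraction of the number of bits revealed about the records that built the reference. The tool for this is reverse hypercontractivity [3, 17]. We also use the transcript compression and reusable holdout techniques of [2, 5]. Generators similar to ours appear in private sampling [10, 20].

### 1.2 Contributions

- In Section 3.1, we prove polylogarithmic upper bounds for product distributions and for Gaussians with unknown mean. A distribution at relative entropy $\tau$ from the model costs an additional term proportional to $\sqrt\tau$.
- In Section 3.2, we show that $\sqrt\tau$ is necessary, as is some power of $\log d$ for product distributions. We also give polynomial lower bounds for Markov chains and for Gaussians with unknown covariance.
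- In Section 4, we extend the upper bound to graphical models, including high-temperature Ising models on a known graph of bounded degree.

## 2 Preliminaries

Logarithms are natural unless a base is shown. For $g>0$ and $r\ne0$, write $\|g\|_{L^r(\mu)}=(\mu g^r)^{1/r}$.

**Definition 1 (Accuracy).** A mechanism is $(\varepsilon,\delta)$-accurate for $k$ queries over a class $\mathcal P$ if (1) holds with probability at least $1-\delta$ for every $P\in\mathcal P$ and every analyst. The analyst may be randomized and may depend on $P$. It sees the records only through the answers.

**Definition 2 (Total correlation).** For $P$ on $\Omega^d$ with marginals $P_1,\dots,P_d$, let
$$\mathrm{TC}(P)=\mathrm{KL}(P\,\|\,P_1\otimes\dots\otimes P_d).$$
It vanishes exactly for product distributions and is at most $d\log 2$ on $\{0,1\}^d$.

**Definition 3 (Generator).** Let $p\in(0,1)$ and $\Delta\ge0$. A $(p,\Delta)$-generator for a family $\mathcal F$ assigns a distribution $Q_S$ on $\mathcal X$ to every sample $S$ of even size $m\ge4$. For all $\Pi\in\mathcal F$ and all bounded $f$, it must satisfy

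$$\mathbb E_{S\sim\Pi^m}\big[(Q_Se^f)^{-\kappa}\big]\le e^{\kappa\Delta}\,\|e^f\|_{L^p(\Pi)}^{-\kappa},\qquad \kappa=pm/2. \tag{2}$$

Thus $Q_S$ is very unlikely to underestimate a fixed nonnegative function by a large factor. It need not be close to $\Pi$.

**Definition 4 (Tilted mean).** The mean of $q$ under $Q$ with tilt $f$ is $Q(qe^f)/Q(e^f)$.

## 3 Main results

The upper bound applies to any distribution that is close to a family with a generator. The lower bounds show what happens when the assumptions are relaxed.

### 3.1 Upper bound

**Theorem 3.1 (Upper bound).** Let $k\ge2$, $\varepsilon,\delta\in(0,1/2)$ and $\tau\ge0$. Consider either of the following classes $\mathcal P$.

(a) All $P$ on $\Omega^d$ with $\mathrm{TC}(P)\le\tau$ whose marginals satisfy $P_v\le s\nu$, for a known probability measure $\nu$ and a known $s\ge1$. Put $\lambda=\log\frac{kds(1+\tau)}{\varepsilon\delta}$.

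(b) All $P$ on $\mathbb R^d$ with $\mathrm{KL}(P\,\|\,\mathcal N(\mu,I_d))\le\tau$ for some $\mu\in\mathbb R^d$. Put $\lambda=\log\frac{k(1+\tau)}{\varepsilon\delta}$.

Then there is a mechanism that is $(\varepsilon,\delta)$-accurate for $k$ queries over $\mathcal P$ and uses

$$n=O\left(\lambda^5\Big(\frac1{\varepsilon^2}+\frac{\sqrt{\tau/\delta}}{\varepsilon^3}\Big)\right)$$

samples.

**Remark 1.** If $\Omega$ is finite, the marginal condition in (a) always holds with $s=|\Omega|$ and $\nu$ uniform. In (b), any known nonsingular covariance can replace $I_d$ by a change of coordinates.

**Remark 2.** For $\tau=0$, the bound is within logarithmic factors of the $\varepsilon^{-2}$ samples needed for a single query. We have not optimized the power of $\lambda$. For $\tau>0$, we do not claim that the dependence on $\varepsilon$ or $\delta$ is optimal.

We now outline the proof. The first step is to construct generators.

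**Lemma 3.2 (Product and Gaussian generators).**

(a) Let $\gamma\in(0,1/3]$, and let $\widehat P_v$ be the empirical distribution of coordinate $v$ in $S$. For product distributions with marginals at most $s\nu$, the rule
$$Q_S=\bigotimes_{v=1}^d\big((1-\gamma)\widehat P_v+\gamma\nu\big)$$
is a generator with $p=1/(20\log(s/\gamma))$ and $\Delta=4d\gamma$.

(b) Let $\bar x$ be the mean of $S$. For the family $\{\mathcal N(\mu,I_d)\}$, the rule $Q_S=\mathcal N(\bar x,(1-1/m)I_d)$ is a generator with $p=1/2$ and $\Delta=0$.

We also need a holdout that checks guesses. Its cost depends mainly on how many guesses it rejects. This is the standard sparse vector construction [5].

**Lemma 3.3 (Checker).** Let $K\le R$ be positive integers and $\eta,\beta\in(0,1/2)$. There is a procedure that uses $O(\sqrt K\,\eta^{-2}\log^{3/2}\frac{R}{\eta\beta})$ samples from any $P$ and behaves as follows. It receives up to $R$ adaptively chosen pairs $(q,e)$, replies with $\sigma\in\{-1,0,1\}$, and stops after $K$ nonzero replies. With probability at least $1-\beta$, every reply is *correct*:

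$$\sigma=0\ \Rightarrow\ |Pq-e|\le5\eta,\qquad \sigma\ne0\ \Rightarrow\ \sigma(Pq-e)\ge\eta.$$

The mechanism places a chain of generators, fitted to independent blocks of data, in front of the checker. Given a $(p,\Delta)$-generator, set

$$L=\lceil\log_2k\rceil,\qquad \eta=\frac{\varepsilon}{L+5},\qquad D=\Delta+\frac{7\tau}{p\delta},$$
$$K=\Big\lceil1+\frac{11D}{\eta^2}\Big\rceil,\qquad R=2kK,\qquad \lambda_0=\log\frac{20RL}{\eta\delta}.$$

Let $m$ be the least even integer with $m\ge96\lambda_0/(p\eta^2)$.

> **Algorithm 1.** Split the data into blocks $S_1,\dots,S_L$ of size $m$ and a sample for the checker, with $\beta=\delta/3$. Set $f_1=\dots=f_L=0$.
>
> On query $q$, repeat the following *round* until an answer is released. Here $e_\ell$ is the mean of $q$ under $Q_{S_\ell}$ with the current tilt $f_\ell$.
>
> 1. If $|e_{\ell+1}-e_\ell|>\eta$ for some $\ell<L$, take the smallest such $\ell$ and put $\sigma=\operatorname{sign}(e_{\ell+1}-e_\ell)$. Add $\sigma\eta q$ to $f_\ell$ and subtract $\sigma\eta q/2$ from $f_{\ell+1}$. The round has *type* $\ell$.
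> 2. Otherwise, send $(q,e_L)$ to the checker. If it replies $\sigma\ne0$, add $\sigma\eta q$ to $f_L$. The round has type $L$.
> 3. Otherwise, release $e_1$ rounded to the nearest multiple of $\eta$. The round has type $0$.
>
> Abort after $R$ rounds in total or $K$ rounds of type $L$.

Let $N_\ell$ count the rounds of type $\ell$ so far, and define

$$\Phi_\ell(f)=Pf-\log Q_{S_\ell}e^f,\qquad \Psi=\sum_{\ell=1}^L2^\ell\Phi_\ell(f_\ell),\qquad W=\sum_{\ell=1}^L2^\ell N_\ell.$$

When two blocks disagree, the mechanism does not know which is wrong, so it moves both. The step sizes make the unknown value $Pq$ cancel in $\Psi$. Every update then increases $\Psi$.

**Lemma 3.4 (Progress).** If all replies of the checker are correct, then $\Psi\ge\eta^2W/4$ after every round.

In the other direction, block $\ell$ affects the interaction only through the timing and outcomes of rounds of types $\ell-1$ and $\ell$. These have a short description, so (2) and a union bound control $\Phi_\ell$.

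**Lemma 3.5 (Compression under mismatch).** Suppose $\mathrm{KL}(P\|\Pi)\le\tau$ for some $\Pi$ in the generator's family. With probability at least $1-2\delta/3$, after every round,

$$\Psi\le2^{L+1}D+\eta^2\Big(\frac W{16}+\frac{2^L}{12}\Big).$$

Together the two lemmas give $W<2^LK$. Hence the checker rejects fewer than $K$ guesses, and $K$ is constant when $\tau=0$ and $\Delta\le\eta^2$. Complete proofs are in Appendix A.

### 3.2 Lower bound

**Theorem 3.6 (Lower bounds).** There is an absolute constant $c>0$ such that every $(\frac1{120},\frac1{120})$-accurate mechanism for $k$ queries needs:

(a) $n\ge c\sqrt{\min(k,\tau)}$ over distributions on $\{0,1\}^d$ with $\mathrm{TC}(P)\le\tau$, where $\tau\le d$;

(b) $n\ge c\sqrt{\min(k,\log d)}$ over product distributions on $\{0,1\}^d$;

(c) $n\ge c\min(\sqrt k,1/\alpha)$ over sufficiently long time-inhomogeneous Markov chains on four symbols, in which each symbol at each position has probability $0$ or at least $\alpha$;

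(d) $n\ge c\min(k,d)^{1/3}$ over centered Gaussians on $\mathbb R^d$ with unknown, possibly singular, covariance.

**Remark 3 (Comparison between the bounds).** Fix $\varepsilon=\delta=1/120$. Part (a), Theorem 3.1 and the distribution-free bound of [1] determine the sample complexity at total correlation $\tau$. It is $\sqrt{\min(k,1+\tau)}$ up to logarithmic factors. Part (b) shows that the dimension-free Gaussian bound has no counterpart for binary products. Part (c) is matched by Corollary 4.1 below. Part (d) separates an unknown mean from an unknown covariance.

All four parts follow from one lemma. Its first family is that of Steinke and Ullman [22]. We include a proof because the reductions use the form of the distribution. The second family restricts the mechanism to a linear sketch, and the attack on it is in the spirit of Hardt and Woodruff [14].

**Lemma 3.7 (Two hard families).** There is an absolute integer constant $C_0$ with the following property. Let $n\ge1$ and $M=2n$, and consider a mechanism with $n$ samples that is $(\frac1{40},\frac1{40})$-accurate for $k$ queries over $\mathcal P$.

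(i) Suppose $\mathcal P$ contains the uniform distribution on $\{(i,r_i):i\in[M]\}$ for all $r_1,\dots,r_M\in\{\pm1\}^k$. Then $k\le C_0n^2$.

(ii) Suppose $\mathcal P$ contains the law of $(g,\Gamma g)$, with $g\sim\mathcal N(0,I_M)$, for all $\Gamma\in\mathbb R^{k\times M}$. Then $k\le C_0n^3$.

The proofs are in Appendix B.

## 4 Application to graphical models

A graphical model can have total correlation of order $d$. However, its records can often be generated by a known procedure from independent local choices, and the data reveal samples of those choices. Since Theorem 3.1 allows arbitrary queries, we can compose each query with that procedure.

**Corollary 4.1.** Let $|\Omega|=s$, and fix a known graph on $[d]$ with maximum degree (in-degree, if directed) $b$. For an integer $T\ge1$, let $n_0$ be the sample size in Theorem 3.1(a) for $\tau=0$ and dimension $ds^bT$.

(a) Consider Bayesian networks on the graph in which every parent configuration has probability $0$ or at least $\alpha$. With $T=1$, there is an $(\varepsilon,2\delta)$-accurate mechanism using $O(n_0/\alpha)$ samples.

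(b) Consider strictly positive Markov random fields on the graph in which every configuration of the neighbors of a vertex has probability at least $\alpha$. Suppose $T$ sweeps of the Gibbs sampler, in a fixed order from a fixed start, come within total variation $\varepsilon$ of $P$. There is a $(3\varepsilon,2\delta)$-accurate mechanism using $O((b+1)Tn_0/\alpha)$ samples.

For example, consider Ising models with bounded degree, bounded parameters and Dobrushin coefficient bounded away from $1$. They have $\alpha=\Omega(1)$ and $T=O(\log(d/\varepsilon))$ [8]. At constant confidence they therefore need only $\mathrm{polylog}(kd/\varepsilon)/\varepsilon^2$ samples.

## 5 Conclusion

For product distributions and Gaussians with unknown mean, arbitrary adaptive queries cost only a polylogarithmic factor more than nonadaptive ones. For general binary data, the worst-case cost at constant accuracy grows as the square root of the total correlation. Our mechanism computes tilted means under synthetic distributions, which may take time exponential in $d$. Whether an efficient mechanism can achieve these bounds remains open. So does the case of Gaussians with an unknown but well-conditioned covariance.

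## A Upper bound proofs

**Proof roadmap.** For products, we prove (2) for two records, extend it to $m$ records, and tensorize over coordinates. The Gaussian case is Borell's inequality. We then construct the checker, bound $\Psi$ from both sides, and combine the bounds. The last subsection reduces graphical models to products.

### A.1 Proof of Lemma 3.2

For part (a), put $a=\gamma/s$ and $\Lambda=\log(1/a)\ge1$, so that $p=1/(20\Lambda)$.

**Step 1: two records.** Let $G,G_1,G_2$ be i.i.d. with values in $[a,1/a]$. We claim that

$$\mathbb E\Big[\Big(\frac{G_1+G_2}2\Big)^{-p}\Big]\cdot\mathbb E[G^p]\le1. \tag{3}$$

Write $Y_i=\log G_i-\mathbb E\log G$, $v=\mathbb EY_1^2$ and $Z=(Y_1-Y_2)/2$. Then $|Y_i|\le2\Lambda$, $|Z|\le\Lambda$ and $\mathbb EZ^2=v/2$.

Since $\tanh t\ge t/(1+t)$ for $t\ge0$, integration gives $\log\cosh Z\ge Z^2/(2+2\Lambda)\ge Z^2/(4\Lambda)$. Hence

$$\log\frac{G_1+G_2}2-\mathbb E\log G=\frac{Y_1+Y_2}2+\log\cosh Z\ \ge\ U:=\frac{Y_1+Y_2}2+\frac{Z^2}{4\Lambda}.$$

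We have $\mathbb EU=v/(8\Lambda)$ and $\mathbb EU^2\le v+\mathbb EZ^2/8=17v/16$. Both $|pU|$ and $|pY_1|$ are at most $1$. Using $e^t\le1+t+t^2$ for $|t|\le1$, the left side of (3) is at most

$$\mathbb Ee^{-pU}\,\mathbb Ee^{pY_1}\le\exp\Big(-\frac{pv}{8\Lambda}+\frac{33}{16}p^2v\Big)\le1.$$

**Step 2: one coordinate.** Let $\pi\le s\nu$ be a probability measure and let $g=e^f$ with $f$ bounded. By homogeneity, assume $\pi g=1$. Let $G$ be $g$ clipped to $[a,1/a]$, so $G\le g+a$. Since $\gamma\,\nu g\ge a$,

$$Q_Sg\ge(1-\gamma)\Big(\frac1m\sum_{i=1}^mg(x_i)+a\Big)\ge(1-\gamma)\prod_{j=1}^{m/2}\Big(\frac{G(x_{2j-1})+G(x_{2j})}2\Big)^{2/m}.$$

The second inequality uses the arithmetic-geometric mean inequality. The pairs are independent and $2\kappa/m=p$, so (3) gives

$$\mathbb E(Q_Sg)^{-\kappa}\le(1-\gamma)^{-\kappa}\,\|G\|_{L^p(\pi)}^{-\kappa}.$$

To undo the clipping, note that $g\le G$ where $g\le1/a$. Where $g>1/a$, concavity of $t\mapsto t^p$ gives $g^p\le G^p+pa^{1-p}g$. Also $\pi G^p\ge a^p$ and $a^{-2p}=e^{1/10}<2$. Therefore

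$$\pi g^p\le\pi G^p+pa^{1-p}\le(1+2pa)\,\pi G^p,$$

and so $\|g\|_{L^p(\pi)}\le e^{2a}\|G\|_{L^p(\pi)}$. Since $1-\gamma\ge e^{-2\gamma}$ and $a\le\gamma$, we obtain (2) for $d=1$ with $\Delta=4\gamma$.

**Step 3: tensorization.** This step is standard [17]. View a generator as the operator $Q:g\mapsto(S\mapsto Q_Sg)$. Then (2) reads $\|Qg\|_{L^{-\kappa}(\Pi^m)}\ge e^{-\Delta}\|g\|_{L^p(\Pi)}$.

Suppose this holds for $(Q_1,\Pi_1,\Delta_1)$ and $(Q_2,\Pi_2,\Delta_2)$, acting on different coordinates. Then

$$\begin{aligned}\|Q_1Q_2g\|_{L^{-\kappa}(\Pi_1^m\otimes\Pi_2^m)}&\ge e^{-\Delta_1}\big\|\,\|Q_2g\|_{L^p(\Pi_1)}\big\|_{L^{-\kappa}(\Pi_2^m)}\\&\ge e^{-\Delta_1}\big\|\,\|Q_2g\|_{L^{-\kappa}(\Pi_2^m)}\big\|_{L^p(\Pi_1)}\\&\ge e^{-\Delta_1-\Delta_2}\|g\|_{L^p(\Pi_1\otimes\Pi_2)}.\end{aligned}$$

The middle line is the reverse Minkowski inequality $\|\int F\,d\Pi_1\|_{L^r}\ge\int\|F\|_{L^r}\,d\Pi_1$, valid for $F>0$ and $r<1$. It is applied with $F=(Q_2g)^p$ and $r=-\kappa/p$. Induction on $d$ proves (a).

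**Part (b).** Let $T_\rho g(z)=\mathbb Eg(\rho z+\sqrt{1-\rho^2}\,\xi)$, with $\xi$ standard Gaussian. Borell's inequality [3] states that, under the standard Gaussian measure in any dimension,

$$\|T_\rho g\|_{L^r}\ge\|g\|_{L^p}\qquad\text{for } g>0,\quad r<p<1,\quad 0\le\rho\le\sqrt{\tfrac{1-p}{1-r}}.$$

By translation, assume $\mu=0$. Then $\sqrt m\,\bar x$ is standard Gaussian and $Q_Sg=T_{1/\sqrt m}\,g(\sqrt m\,\bar x)$. Take $p=1/2$ and $r=-m/4=-\kappa$. The condition on $\rho$ becomes $1+m/4\le m/2$, which holds for $m\ge4$. ∎

### A.2 Proof of Lemma 3.3

Let $H$ be the empirical distribution of the checker's $h$ records. We use two published results.

- **Sparse vector** [6, Theorem 3.25]. Let $\varepsilon_1<1$, and consider adaptive threshold tests of statistics with sensitivity $2/h$. Put $b_0=(2/h)\sqrt{32K\log(1/\delta_1)}/\varepsilon_1$. Add Laplace noise of scale $2b_0$ to each statistic. Add Laplace noise of scale $b_0$ to the threshold, and redraw it after each positive test. Reporting the outcomes up to the $K$-th positive test is $(\varepsilon_1,\delta_1)$-differentially private.
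- **Generalization** [1, Theorem 7.2]. Let $\varepsilon_1<1/3$, $\delta_1<\varepsilon_1/4$ and $h\ge\varepsilon_1^{-2}\log(4\varepsilon_1/\delta_1)$. If an $(\varepsilon_1,\delta_1)$-differentially private algorithm outputs $q:\mathcal X\to[-1,1]$, then $\Pr(|Hq-Pq|\ge36\varepsilon_1)\le\delta_1/\varepsilon_1$.

Take $\varepsilon_1=\eta/36$ and $\delta_1=\varepsilon_1\beta/(2R)$. On input $(q,e)$, test $\sigma(Hq-e)\ge3\eta$ for $\sigma=1$ and, if that test is negative, for $\sigma=-1$. Reply with the sign that tests positive, or with $0$ if neither does.

Apply the generalization result to the $j$-th submitted query for each $j\le R$. With probability at least $1-\beta/2$, all submitted queries satisfy $|Hq-Pq|\le\eta$.

At most $4R$ noise variables are drawn. With probability at least $1-\beta/2$, each has magnitude at most $2b_0\log(8R/\beta)$. This is at most $\eta/2$ for the stated sample size.

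On these two events, a positive test gives $\sigma(Pq-e)\ge\eta$, and two negative tests give $|Pq-e|\le5\eta$. ∎

### A.3 Proof of Lemma 3.4

Initially $\Psi=0$. Hoeffding's lemma, applied under the tilted distribution, gives for every real $u$

$$\Phi_\ell(f_\ell+uq)-\Phi_\ell(f_\ell)\ge u(Pq-e_\ell)-u^2/2.$$

A round of type $\ell$ with $1\le\ell<L$ therefore increases $\Psi$ by at least

$$\begin{aligned}&2^\ell\Big(\sigma\eta(Pq-e_\ell)-\frac{\eta^2}2\Big)+2^{\ell+1}\Big(-\frac{\sigma\eta}2(Pq-e_{\ell+1})-\frac{\eta^2}8\Big)\\&\qquad=2^\ell\Big(\eta|e_{\ell+1}-e_\ell|-\frac{3\eta^2}4\Big)\ \ge\ 2^\ell\,\frac{\eta^2}4.\end{aligned}$$

A round of type $L$ with a correct reply increases $\Psi$ by at least $2^L(\eta^2-\eta^2/2)$. A round of type $0$ leaves $\Psi$ unchanged. Summing over rounds proves the lemma. ∎

### A.4 Proof of Lemma 3.5

**Step 1: one fixed tilt.** Let $r_\ell=\log\frac{dP^m}{d\Pi^m}(S_\ell)$, and fix a bounded $f$. The variational formula for relative entropy gives $\log\Pi e^{pf}\ge p\,Pf-\tau$. Changing measure and using (2),

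$$\mathbb E_{S_\ell\sim P^m}\,e^{\kappa\Phi_\ell(f)-r_\ell}\le e^{\kappa Pf}\,\mathbb E_{S\sim\Pi^m}(Q_Se^f)^{-\kappa}\le e^{\kappa(\Delta+\tau/p)}.$$

By Markov's inequality, for every $u\ge0$,

$$\Pr\Big(\Phi_\ell(f)>\Delta+\frac\tau p+\frac{r_\ell+u}\kappa\Big)\le e^{-u}. \tag{4}$$

**Step 2: counting tilts.** Fix $\ell$. Condition on the other blocks, the checker's sample and coins, and the analyst's coins. The block $S_\ell$ still has law $P^m$.

List the rounds of types $\ell-1$ and $\ell$ that have occurred so far. For each, record its index, its type, and its sign or released value. There are at most $2/\eta+3\le5/\eta$ possible released values. Each entry therefore has at most $A=10R/\eta$ possibilities.

This list determines $f_\ell$ without reference to $S_\ell$. Indeed, the algorithm uses $e_\ell$ in only two places:

- the comparison with $e_{\ell-1}$, or the release if $\ell=1$;
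- the comparison with $e_{\ell+1}$, or the call to the checker if $\ell=L$.

We can replay the interaction by reading the outcomes of these steps from the list and computing all other steps directly. When $\ell=L$, the list supplies all replies of the checker, so the checker need not be run.

Thus the lists of length $j$ specify at most $A^j$ fixed bounded functions. Apply (4) to each with $u=j\log(2A)+\log(6L/\delta)$. The total failure probability is at most

$$\sum_{j\ge0}2^{-j}\,\frac{\delta}{6L}=\frac\delta{3L}.$$

Both $\log(2A)$ and $1+\log(6L/\delta)$ are at most $\lambda_0$, and $\lambda_0/\kappa\le\eta^2/48$. Taking a union bound over $\ell$, with probability at least $1-\delta/3$ we have, for all $\ell$ and after every round,

$$\Phi_\ell(f_\ell)\le\Delta+\frac\tau p+\frac{(r_\ell-1)_+}\kappa+\frac{\eta^2}{48}\,(N_{\ell-1}+N_\ell+1). \tag{5}$$

**Step 3: summation.** Since $(r-1)_+\le r-1+e^{-r}$ and $\mathbb Ee^{-r_\ell}\le1$, we have $\mathbb E(r_\ell-1)_+\le m\tau$. By Markov's inequality, with probability at least $1-\delta/3$,

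$$\frac1\kappa\sum_{\ell=1}^L2^\ell(r_\ell-1)_+\le2^{L+1}\,\frac{6\tau}{p\delta}.$$

Moreover, $N_0\le k\le2^L$ gives

$$\sum_{\ell=1}^L2^\ell(N_{\ell-1}+N_\ell+1)\le2N_0+3W+2^{L+1}\le3W+4\cdot2^L.$$

Multiplying (5) by $2^\ell$ and summing over $\ell$ proves the lemma. ∎

### A.5 Proof of Theorem 3.1

The analyst and the $L$ blocks together form a valid analyst for the checker. So with probability at least $1-\delta$, all replies are correct and the conclusion of Lemma 3.5 holds. On this event, Lemma 3.4 gives, after every round,

$$\frac3{16}W\le2^L\Big(\frac{2D}{\eta^2}+\frac1{12}\Big),\qquad\text{so}\qquad W\le2^L\Big(\frac{32D}{3\eta^2}+\frac49\Big)<2^LK.$$

It follows that $N_L<K$. Since $2^{L-1}<k$, the number of rounds is at most $k+W/2<k+kK\le R$. The algorithm therefore never aborts.

When an answer $a$ to a query $q$ is released, consecutive tilted means differ by at most $\eta$ and the checker has replied $0$. Thus

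$$|a-Pq|\le\eta/2+(L-1)\eta+5\eta\le\varepsilon.$$

It remains to count samples. In case (a), use Lemma 3.2(a) with $\gamma=\eta^2/(4d)$, and let $\Pi$ be the product of the marginals of $P$. In case (b), use Lemma 3.2(b).

In both cases $\Delta\le\eta^2$. Each of $L$, $1/p$ and $\lambda_0$ is $O(\lambda)$, and $1/\eta=O(\lambda/\varepsilon)$. The blocks use $Lm=O(\lambda^5/\varepsilon^2)$ records. Since $K=O(1+\lambda^3\tau/(\delta\varepsilon^2))$, the checker uses

$$O\big(\sqrt K\,\lambda^{7/2}/\varepsilon^2\big)=O\big(\lambda^{7/2}/\varepsilon^2+\lambda^5\sqrt{\tau/\delta}/\varepsilon^3\big)$$

records. ∎

### A.6 Proof of Corollary 4.1

**Part (a).** For each vertex $v$ and parent configuration $c$, let $\pi_{v,c}$ be the conditional law of $x_v$. If $c$ has probability zero, let it be a point mass on a default symbol. Put $\Pi=\bigotimes_{v,c}\pi_{v,c}$.

Sampling in topological order defines a known map $F$ that sends $\Pi$ to $P$. It therefore suffices to answer $q\circ F$ for the product distribution $\Pi$, which takes $n_0$ draws from $\Pi$.

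Attach an independent i.i.d. sequence with law $\pi_{v,c}$ to each pair $(v,c)$. The records can be generated in topological order by reading the next unused entry of the appropriate sequence. The first $n_0$ entries of all sequences form $n_0$ independent draws from $\Pi$.

Take $n\ge\frac8\alpha\big(n_0+\log(ds^b/\delta)\big)=O(n_0/\alpha)$. By a Chernoff bound, with probability at least $1-\delta$ every configuration of positive probability occurs at least $n_0$ times. On that event the mechanism recovers these draws, using the default symbol for unseen configurations. Theorem 3.1 and a union bound finish the proof.

**Part (b).** Now let $c$ range over configurations of the neighbors of $v$. Let $\Pi$ have $T$ independent coordinates with law $\pi_{v,c}$ for each $(v,c)$, one for each sweep. The Gibbs sampler is a known map $F$ of these coordinates, and $|\Pi(q\circ F)-Pq|\le2\varepsilon$.

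Properly color the graph with $b+1$ colors, and give each color its own group of records. Given the coordinates outside a color class, those inside it are independent with laws $\pi_{v,c}$. The sequence representation from part (a) therefore applies within each group. We need $Tn_0$ entries of every sequence, which $O(Tn_0/\alpha)$ records per group provide with probability at least $1-\delta$. ∎

## B Lower bound proofs

### B.1 Proof of Lemma 3.7

We may assume that answers lie in $[-1,1]$. The parameters of $P$ are drawn at random and given to the analyst. Accuracy for every fixed $P$ implies accuracy on average over this draw.

**The common attack.** Each part specifies:

- a compact convex set $\mathcal U$ of Euclidean diameter at most $\sqrt M$;
- a smooth family of distributions $\pi_z$ with score $\zeta_z=\nabla_z\log\pi_z$, such that $\mathbb E_{\pi_z}|\zeta_z|^2\le J$ whenever $z=\theta u$ with $\theta\in[0,1]$ and $u\in\mathcal U$;
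- a rule that turns a draw $w_t$ into a query $q_t$.

The analyst starts from a fixed $u_1\in\mathcal U$. At time $t$ it draws $\theta_t$ uniformly from $[0,1]$ and $w_t\sim\pi_{\theta_tu_t}$. After receiving $a_t$, it sets

$$\xi_t=a_t\,\zeta_{\theta_tu_t}(w_t),\qquad u_{t+1}=\operatorname{Proj}_{\mathcal U}(u_t-\omega\xi_t),\qquad\omega=\sqrt{M/(Jk)}.$$

Let $\mathcal G_t$ be generated by the sample, the mechanism's coins, and $(\theta_j,w_j,q_j)_{j<t}$. Define

$$\psi_t(w)=\mathbb E[a_t\mid\mathcal G_t,w_t=w],\qquad F_t(z)=\int\psi_t\,d\pi_z.$$

The query depends on $\theta_t$ only through $w_t$, so $\mathbb E[\xi_t\mid\mathcal G_t]=\int_0^1\nabla F_t(\theta u_t)\,d\theta$. We will verify two properties.

- **(H1)** For any $u_t\in\mathcal U$, the mean of $Pq_t$ at $\theta_t=1$ exceeds its mean at $\theta_t=0$ by at least $1/4$.
- **(H2)** Some $u^*\in\mathcal U$, determined by the sample, satisfies $|\langle\nabla F_t(\theta u_t),u^*\rangle|\le1/20$ for all $t$ and $\theta$.

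Apply accuracy to the analyst that follows the attack before time $t$ and then fixes $\theta_t\in\{0,1\}$. In either case $|\mathbb Ea_t-\mathbb E\,Pq_t|\le\frac1{40}+\frac2{40}$. By (H1), $\mathbb E[F_t(u_t)-F_t(0)]\ge1/10$. The fundamental theorem of calculus and (H2) now give

$$\mathbb E\langle\xi_t,u_t-u^*\rangle\ge1/20.$$

On the other hand, projected gradient descent [24] satisfies, on every path,

$$\sum_{t=1}^k\langle\xi_t,u_t-u^*\rangle\le\frac M{2\omega}+\frac\omega2\sum_{t=1}^k|\xi_t|^2.$$

Taking expectations gives $k/20\le\sqrt{MJk}$, that is,

$$k\le400MJ. \tag{6}$$

**Part (i).** Draw all signs $r_{i,t}$ independently and uniformly. Let $\mathcal U=\{u\in[0,1]^M:\sum_iu_i=n\}$. Under $\pi_z$, let the coordinates $w_i$ be independent signs with means $z_i/2$. Each coordinate of the score has second moment $1/(4-z_i^2)\le1/3$, so we can take $J=M/3$.

The query is $q_t(i,y)=w_{t,i}\,r_{i,t}\,y_t$. Then $Pq_t=\frac1M\sum_iw_{t,i}$ has mean $\theta_t/4$, which gives (H1).

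If index $i$ is absent from the sample, then $r_{i,t}$ is uniform and independent of $(\mathcal G_t,w_t)$, independently across such indices. So $\psi_t$ does not depend on $w_i$. At least $n$ indices are absent, and the indicator $u^*$ of $n$ of them gives (H2). By (6), $k\le C_0n^2$.

**Part (ii).** Draw the entries of $\Gamma$ independently from $\mathcal N(0,B^2)$, where $B$ is chosen below. Let $\mathcal U$ consist of the symmetric $M\times M$ matrices with $0\preceq u\preceq I$ and $\operatorname{tr}u=n$, with the Frobenius norm.

Put $\pi_z=\mathcal N(0,\Sigma_z)$, where $\Sigma_z=I+46z$. The score is

$$\zeta_z(w)=23\,\big(\Sigma_z^{-1}ww^\top\Sigma_z^{-1}-\Sigma_z^{-1}\big).$$

Since $\Sigma_z\succeq I$, we can take $J=23^2M(M+1)$.

Let $\Gamma_t$ be row $t$ of $\Gamma$, and ask

$$q_t(g,y)=-\cos\Big(\frac{y_t-\langle\Gamma_t-w_t,\,g\rangle}{\sqrt M}\Big).$$

Then $Pq_t=-\exp(-|w_t|^2/(2M))$, whose mean under $\pi_z$ is $-\det(I+\Sigma_z/M)^{-1/2}$. At $\theta_t=0$ this is at most $-e^{-1/2}<-0.6$. At $\theta_t=1$ the determinant is at least $1+\operatorname{tr}\Sigma_z/M=25$, so the mean is at least $-0.2$. This gives (H1).

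Let $V$ be the span of the $n$ sampled vectors $g$, which has dimension $n$ almost surely. Let $u^*$ be the projection onto $V^\perp$. Given $(\mathcal G_t,w_t)$, the component of $\Gamma_t$ in $V^\perp$ is a centered Gaussian with variance $B^2$ in each direction. Shifting it by $u^*w$ changes its law by at most $|w|/(2B)$ in total variation.

The mechanism sees $w_t$ only through $\Gamma_t-w_t$. Hence

$$|\psi_t(w)-\psi_t(w-u^*w)|\le|w|/B.$$

The law of $w-u^*w$ under $\pi_z$ does not change when $z$ moves along $u^*$. By the Cauchy–Schwarz inequality and $\mathbb E|w|^2\le47M$,

$$|\langle\nabla F_t(\theta u_t),u^*\rangle|\le\sqrt{47MJn}\,/B.$$

Choosing $B$ large gives (H2). By (6), $k\le C_0n^3$. ∎

### B.2 Proof of Theorem 3.6

At least one sample is needed in every case. In parts (a)–(c), use the family of Lemma 3.7(i) with $k_0=C_0n^2+1$ queries. No mechanism with $n$ samples is $(\frac1{40},\frac1{40})$-accurate for this family. Suppose the claimed bound fails. For a small enough $c$, we then have $k_0\le k$, and the embeddings below fit within the stated parameters.

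**(a)** Encode $(i,r_i)$ in $k_0+\lceil\log_2M\rceil\le\tau$ bits, and set the remaining coordinates to zero. The total correlation is at most the sum of the marginal entropies, which is at most $\tau$. This contradicts Lemma 3.7(i).

**(b)** Suppose the mechanism uses $n'$ product records, and put $n=60n'$. Index $M2^{k_0}\le d$ coordinates by the pairs $(i,y)$, and set the rest to zero.

Form one record as the indicator vector of the set of outcomes of a $\mathrm{Poisson}(1)$ number of draws from the hard distribution. Its coordinates are independent. By Markov's inequality, $n$ draws suffice for $n'$ records except with probability $1/60$.

Translate a query $q$ into the query that returns $q(i,y)$ if $(i,y)$ is the only nonzero coordinate, and $0$ otherwise. Its mean is $\pi_1Pq$, where $\pi_1\ge1/e$ is the known probability that exactly one coordinate is nonzero.

Dividing the answers by $\pi_1$ gives error at most $e/120<1/40$. The failure probability is at most $1/120+1/60=1/40$. This contradicts Lemma 3.7(i).

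**(c)** Use the symbols $\{\mathsf{before},\mathsf{after},+1,-1\}$ and $M$ consecutive blocks of $k_0$ positions. Encode $(i,r_i)$ by writing $\mathsf{before}$ in the blocks preceding block $i$, then $r_i$ in block $i$, and $\mathsf{after}$ in all later positions.

This is a time-inhomogeneous Markov chain. Its only random transitions are into the start of a block $i$ that no pad has preceded, where the pad begins with probability $1/(M-i+1)$. Every symbol probability is a multiple of $1/M$, and $1/M\ge\alpha$. This contradicts Lemma 3.7(i).

**(d)** Use Lemma 3.7(ii) with $k_0=C_0n^3+1$. If $n<c\min(k,d)^{1/3}$, then $k_0\le k$ and $M+k_0\le d$. Padding the records with zeros gives a contradiction. ∎
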